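# Pathwise perturbation bounds for Wasserstein ergodic Markov chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** If a Markov chain is Wasserstein ergodic, an error of size $\varepsilon$ in each transition changes each $n$th step distribution by $O(\varepsilon)$. We ask how close a single coupling can keep the two trajectories at all times. In finite dimension the answer is $1/\log(1/\varepsilon)$. We prove an upper bound of this order and show that it is attained by rounding a chain on the unit interval. On bounded sets of large dimension $m$, the worst-case constant lies between $\log m$ and $\log^2 m$. Trajectories remain stable on every complete separable metric space, but not for general lower semi-continuous metrics. The method also shows that a finite-dimensional Wasserstein ergodic chain can be coupled to its stationary version with summable distances.

## 1. Introduction

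Approximate Markov chain Monte Carlo (MCMC) methods replace an ideal transition kernel $P$ by a cheaper kernel $\widetilde P$. Floating-point arithmetic does the same to every algorithm on a continuous space. Rudolf and Schweizer [14] bound the resulting bias under Wasserstein ergodicity, that is, when $P^n$ contracts Wasserstein distances by a factor $C\rho^n$. If the one-step error is $\varepsilon$, then the states $X_n$ and $\widetilde X_n$ of the two chains can be coupled with expected distance $O(\varepsilon)$.

This coupling depends on $n$. The output of a simulation, however, is a trajectory, and many statistics use its entries jointly. One would like to know that the computed trajectory stays close to an exact one. We therefore study
$$
\mathcal D=\inf\ \sup_{n\ge0}\ \mathbb E\min\{d(X_n,\widetilde X_n),1\},
$$
where the infimum is over all couplings of the two processes. It bounds the bias of every statistic $F$ with $|F(x)-F(y)|\le\frac1N\sum_{n<N}\min\{d(x_n,y_n),1\}$, whatever the run length $N$.

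For $C=1$, coupling each step optimally gives $\mathcal D\le\varepsilon/(1-\rho)$. A useful feature of [14] is that $C>1$ is allowed, and for marginals this only costs a constant. We show that for trajectories it changes the order of the bound. Put $J=\log(1/\varepsilon)$.

Our first main result, Theorem 3.1, bounds $\mathcal D$ by an entropy integral divided by $J$. In dimension $m$ this gives $O(m/J)$ under a logarithmic moment condition. On any complete separable metric space it gives $\mathcal D\to0$. The same argument yields a coupling to stationarity with summable distances in finite dimension (Theorem 3.2). For bounded sets, a different argument gives $O(\log^2(2mJ)/J)$ (Theorem 3.3).

Our second main result, Theorem 4.2, shows that the order $1/J$ cannot be improved, even on $[0,1]$ and even if the perturbation only drops one decimal digit. For $m\ge J^2$ we obtain a lower bound of order $\min\{1,(\log m)/J\}$. Finally, for the lower semi-continuous metrics admitted in [14], $\mathcal D$ need not tend to zero at all.

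### 1.1. Related literature

Perturbation bounds for marginal and stationary distributions are surveyed in [15]. See [11] for uniformly ergodic chains and [13] for roundoff errors. The closest pathwise result known to us is due to Johndrow and Mattingly [8]. Under a Doeblin condition and a perturbation that is small in total variation, they couple the chains so that they disagree for a fraction $O(\varepsilon)$ of the time. Their setting is one of one-step contraction. Hofstadler [6] works with multi-step Wasserstein contraction, but his pathwise estimates concern ergodic averages of a single chain.

In total variation, the maximal couplings of Griffeath [4] and Goldstein [3] are optimal at all times simultaneously. Theorem 3.2 is a substitute for Wasserstein distances, and Corollary 4.2 shows that some condition on the space is needed. Asymptotic couplings are usually a hypothesis, from which one derives convergence [5, 10] or transport inequalities [1]. Here we construct them from convergence.

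Several ingredients are borrowed. The exponential tilting in Lemma 3.2 adapts the entropy increment arguments behind regularity lemmas [16] and the simulation of auxiliary inputs in cryptography [7, 17]. Concave transformations of the metric are standard in coupling, see [2]. Our examples use one-time pads, and markers as in finitary coding [9]. They are similar in spirit to the bilaterally deterministic codings of [12].

## 2. Wasserstein ergodicity and couplings

Except in Corollary 4.2, $(G,d)$ is a complete separable metric space. Let $d_1=\min\{d,1\}$, let $W$ be the Wasserstein distance with cost $d$, and write $\mu(f)=\int f\,d\mu$. The ergodicity coefficient
$$
\tau(P)=\sup_{x\ne y}\frac{W(\delta_xP,\delta_yP)}{d(x,y)}
$$
is submultiplicative and satisfies $W(\mu P,\mu'P)\le\tau(P)W(\mu,\mu')$, see [14, Proposition 2.1]. Let $(X_n)$ and $(\widetilde X_n)$ be Markov chains with kernels $P$ and $\widetilde P$ and marginals $p_n$ and $\widetilde p_n$. Our assumptions are those of [14, Theorem 3.1].

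**Assumption 2.1** (Wasserstein ergodicity). There are $C\ge1$ and $\rho\in(0,1)$ with $\tau(P^n)\le C\rho^n$ for all $n$.

**Assumption 2.2** (Perturbation of size $\varepsilon$). A measurable $\widetilde V\colon G\to[1,\infty)$ satisfies $\widetilde P\widetilde V\le\delta\widetilde V+L$ with $\delta\in(0,1)$ and $L<\infty$. With
$$
\gamma=\sup_x\frac{W(\delta_xP,\delta_x\widetilde P)}{\widetilde V(x)},\qquad \kappa=\max\Big\{\widetilde p_0(\widetilde V),\frac L{1-\delta}\Big\},
$$
we have $\gamma\kappa\le\varepsilon$ and $W(p_0,\widetilde p_0)\le\varepsilon$, where $0<\varepsilon\le1/e$.

The choice $\widetilde V=1$, $\kappa=1$ covers uniformly small perturbations. Iterating the drift condition gives $\widetilde p_n(\widetilde V)\le\kappa$. This and [14, Theorem 3.1] yield, for all $n$,
$$
\int W(\delta_xP,\delta_x\widetilde P)\,d\widetilde p_n(x)\le\varepsilon,\qquad W(p_n,\widetilde p_n)\le\frac{C\varepsilon}{1-\rho}. \tag{2.1}
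$$

Throughout, $J=\log(1/\varepsilon)$, and $c$ denotes positive constants that depend only on $C$ and $\rho$. We use Kantorovich–Rubinstein duality, the gluing lemma, and the fact that optimal couplings for a continuous nonnegative cost can be chosen measurably in their marginals [18, Corollary 5.22].

There are two elementary ways to couple $P$-chains started at $x$ and $y$. The *endpoint coupling* over $n$ steps couples $X_n$ and $Y_n$ optimally and fills in the earlier states from their conditional laws. It gives $\mathbb Ed(X_n,Y_n)\le\tau(P^n)d(x,y)$, but no control before time $n$. The *stepwise coupling* couples each transition optimally. It gives
$$
\mathbb Ed(X_n,Y_n)\le C^nd(x,y)\quad\text{for all }n. \tag{2.2}
$$
We can also couple a $P$-chain $(Y_n)$ with $Y_0=\widetilde X_k$ stepwise to the perturbed chain. By (2.1) and induction,
$$
\mathbb Ed(Y_n,\widetilde X_{k+n})\le nC^n\varepsilon. \tag{2.3}
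$$

## 3. Perturbation bounds

Fix an arbitrary probability measure $\nu$ on $G$. With closed balls $B(x,r)$ and $u\in(0,\infty]$, define
$$
\iota_r(x)=-\log\nu(B(x,r)),\qquad \mathcal H_u(x)=\int_0^1\min\{u,\iota_r(x)\}\,dr .
$$
Since $\iota_{r+d(x,y)}(y)\le\iota_r(x)$, the function $\mathcal H_u$ is $u$-Lipschitz.

### 3.1. Coupling one block

We want to contract the endpoints of a block of steps while keeping the intermediate states close. At a given scale, this can fail only if seeing the endpoint at that scale reveals new information about the intermediate states. The total information is limited by entropy, so few scales can fail.

Let $b$ be the least integer with $C\rho^b\le2^{-12}$. Put
$$
\Lambda=bC^b,\qquad M=2^8\Lambda,\qquad\theta=2^{-8},
$$
and let $w$ be the least integer with $4^w\ge M^5$. Equip $E=G^b$ with the metric $d_E(k,k')=\max_sd_1(k_s,k'_s)$ and the measure $\bar\nu=\nu^{\otimes b}$. Let $\mu_x$ be the law on $E\times G$ of
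$$
(K,Z)=((X_1,\dots,X_b),X_b)\quad\text{given }X_0=x .
$$
By (2.2), the stepwise coupling of $\mu_x$ and $\mu_y$ satisfies
$$
\mathbb Ed_E(K,K')\le\Lambda d(x,y),\qquad\mathbb Ed(Z,Z')\le\Lambda d(x,y). \tag{3.1}
$$
For integers $i,j\ge0$, let $W_{i,j}$ be the Wasserstein distance on $E\times G$ for the metric
$$
d_{i,j}=\theta2^i\,d_E(k,k')+2^j\sqrt{d(z,z')} .
$$

For a function $\psi$ on $E\times G$, let $\ell_1(\psi)$ and $\ell_2(\psi)$ be its Lipschitz constants in the two variables, with respect to $d_E$ and $d$. Let $\Psi_j$ be the set of $\psi$ with
$$
\ell_1(\psi),\ell_2(\psi)\le4^j,\qquad\psi\le j,\qquad\int e^{\psi(k,z)}\,d\bar\nu(k)=1\ \text{ for all }z .
$$
These functions are bounded. They are log-densities that predict $K$ from $Z$ at resolution $4^{-j}$. Define
$$
\Phi_{i,j}(x)=\sup_{\psi\in\Psi_j}\big\{\mu_x(\psi)-2^{-i}\ell_1(\psi)\big\},
$$
and, for $j,l\ge w$,
$$
\Delta_{i,j}=\Phi_{i,j+w}-\Phi_{i,j-w},\qquad e_l=2\Lambda M^4\sum_{i\ge0}2^{-i}\Delta_{i,l+i}.
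$$

**Lemma 3.1.** *The function $\Phi_{i,j}$ takes values in $[0,j]$, is nondecreasing in $j$, and is $2\Lambda4^j$-Lipschitz. For $n\ge w$,*
$$
\sum_{l=w}^ne_l\le c\Big(1+\sum_{s=1}^bP^s\mathcal H_n\Big). \tag{3.2}
$$

*Proof.* The first claims follow from $0\in\Psi_j\subseteq\Psi_{j+1}$ and (3.1). Restricting the normalization of $\psi$ to the ball of radius $2^{-i}$ around $k$ gives
$$
\psi(k,z)-2^{-i}\ell_1(\psi)\le\sum_{s=1}^b\iota_{2^{-i}}(k_s).
$$
Since also $\psi\le j$, we get $\Phi_{i,j}\le\sum_sP^s\min\{j,\iota_{2^{-i}}\}$. By telescoping,
$$
\sum_{l=w}^n\Delta_{i,l+i}\le2w\,\Phi_{i,n+i+w}\le2w\sum_{s=1}^b\big(i+w+P^s\min\{n,\iota_{2^{-i}}\}\big).
$$
Multiply by $2^{-i}$, sum over $i$, and use $\sum_i2^{-i}\min\{n,\iota_{2^{-i}}\}\le2\mathcal H_n$. ∎

**Lemma 3.2.** *Let $j\ge i+w$ and $d(x,y)\le4^{-j}$. If $\Delta_{i,j}(x)+\Delta_{i,j}(y)\le M^{-4}$, then $W_{i,j}(\mu_x,\mu_y)\le1/8$.*

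*Proof.* By duality it suffices to bound $\mu_x(F)-\mu_y(F)$ for a bounded $F$ that is $1$-Lipschitz for $d_{i,j}$. For $a>0$ put
$$
F_a(k,z)=\inf_{z'}\{F(k,z')+a4^jd(z,z')\}.
$$
Then $\ell_1(F_a)\le\theta2^i$ and $\ell_2(F_a)\le a4^j$. Since $\sqrt u-au\le1/(4a)$, we have $0\le F-F_a\le1/(4a)$. Thus $h=F_M-F_{1/M}$ satisfies
$$
0\le h\le M,\qquad\ell_1(h)\le2\theta2^i,\qquad\ell_2(h)\le2M4^j .
$$
Applying (3.1) to $F_{1/M}$, we obtain
$$
\mu_x(F)-\mu_y(F)\le\frac1{4M}+\Lambda4^{-w}+\frac\Lambda M+\mu_x(h)-\mu_y(h). \tag{3.3}
$$

Write $S_v(\psi)=\mu_v(\psi)-2^{-i}\ell_1(\psi)$. Choose $\psi\in\Psi_{j-w}$ with $S_x(\psi)\ge\Phi_{i,j-w}(x)-M^{-4}$. On $\Psi_{j-w}$, (3.1) gives $|S_x-S_y|\le2\Lambda4^{-w}\le M^{-4}/2$. Together with the hypothesis, this implies
$$
S_v(\psi)\ge\Phi_{i,j+w}(v)-3M^{-4},\qquad v\in\{x,y\}. \tag{3.4}
$$
Let $\bar h(z)=\int h(k,z)e^{\psi(k,z)}\,d\bar\nu(k)$. With $t=M^{-3}$, define
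$$
\psi^\pm(k,z)=(\psi\pm th)(k,z)-\log\int e^{(\psi\pm th)(k',z)}\,d\bar\nu(k').
$$
We have $\psi^\pm\le\psi+1$, $\ell_1(\psi^\pm)\le\ell_1(\psi)+2t\theta2^i$ and $\ell_2(\psi^\pm)\le2\ell_2(\psi)+2t\ell_2(h)$. Hence $\psi^\pm\in\Psi_{j+w}$. By Hoeffding's lemma the logarithm is at most $\pm t\bar h(z)+t^2M^2/8$, so
$$
S_v(\psi^\pm)\ge S_v(\psi)\pm t\mu_v(h-\bar h)-t^2M^2/8-2t\theta .
$$
Comparison with (3.4) gives
$$
|\mu_v(h-\bar h)|\le4/M+2\theta,\qquad v\in\{x,y\}. \tag{3.5}
$$

The function $\bar h$ depends only on the endpoint. The inequality $|e^a-e^{a'}|\le|a-a'|(e^a+e^{a'})/2$ gives $\int|e^{\psi(k,z)}-e^{\psi(k,z')}|\,d\bar\nu(k)\le4^{j-w}d(z,z')$. Therefore
$$
|\bar h(z)-\bar h(z')|\le\frac1{4M}+2^j\sqrt{d(z,z')}+\Big(\frac1M+M4^{-w}\Big)4^jd(z,z').
$$
The endpoint coupling has $4^j\,\mathbb Ed(Z,Z')\le2^{-12}$. By Jensen's inequality, $|\mu_x(\bar h)-\mu_y(\bar h)|\le2^{-6}+1/M$. With (3.3) and (3.5) we conclude that
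$$
\mu_x(F)-\mu_y(F)\le\frac{\Lambda+11}M+4\theta+2^{-6}\le\frac5{64}.\qquad∎
$$

**Proposition 3.1.** *For all $l\ge w$ and $x,y\in G$,*
$$
W_{0,l}(\mu_x,\mu_y)\le\tfrac14\,2^l\sqrt{d(x,y)}+e_l(x)+e_l(y).
$$

*Proof.* Let $\phi=2^l\sqrt{d(x,y)}$, which we may assume is positive. If $\phi>1$, the endpoint coupling costs at most $\theta+2^{-6}\phi\le\phi/4$.

Otherwise choose $i\ge0$ with $2^{-i-1}<\phi\le2^{-i}$, and put $j=l+i$. Then $d(x,y)\le4^{-j}$ and $W_{0,l}=2^{-i}W_{i,j}$. If Lemma 3.2 applies, it gives the bound $2^{-i}/8\le\phi/4$. If it does not, then $e_l(x)+e_l(y)\ge2^{-i}2\Lambda$, while (3.1) gives $W_{i,j}(\mu_x,\mu_y)\le\Lambda+\sqrt\Lambda\le2\Lambda$. ∎

### 3.2. Pathwise perturbation bound

**Theorem 3.1** (Pathwise perturbation bound). *Under Assumptions 2.1 and 2.2, for every choice of $\nu$,*
$$
\mathcal D\le c\,\frac{1+\sup_np_n(\mathcal H_J)}{J}.
$$

*Proof.* Put $A=1+\sup_np_n(\mathcal H_J)$ and $l^*=\lfloor J/2\rfloor$. Since $\mathcal D\le1$, we may assume $l^*\ge2w$. Let $\widetilde\mu_y$ be the analogue of $\mu_y$ for $\widetilde P$.

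For each $l\in\{w,\dots,l^*\}$ we define a coupling, with expectation $\mathbb E_l$. Couple the initial states optimally. Given the past, with $(X_{tb},\widetilde X_{tb})=(x,y)$, draw the next blocks $K_t$ and $\widetilde K_t$ from a $W_{0,l}$-optimal coupling of $\mu_x$ and $\widetilde\mu_y$. Set
$$
u_t=\sum_l2^l\,\mathbb E_l\sqrt{d(X_{tb},\widetilde X_{tb})},\qquad v_t=\theta\sum_l\mathbb E_l\,d_E(K_t,\widetilde K_t).
$$
Since $\sum_l2^l\sqrt\varepsilon\le2$, we have $u_0\le2$. By (2.3) and Jensen's inequality,
$$
\int W_{0,l}(\mu_y,\widetilde\mu_y)\,d\widetilde p_{tb}(y)\le c\,2^l\sqrt\varepsilon .
$$
The marginals of the chains do not depend on $l$. Thus the triangle inequality and Proposition 3.1 give
$$
v_t+u_{t+1}\le\frac{u_t}4+c+(p_{tb}+\widetilde p_{tb})\Big(\sum_le_l\Big).
$$
The function $P^s\mathcal H_J$ is $CJ$-Lipschitz and $J\varepsilon\le1$. So (3.2) and (2.1) bound the last term by $cA$. It follows that $u_t\le cA$ and $v_t\le cA$ for all $t$.

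There are at least $J/4$ values of $l$. Choosing one uniformly at random gives a coupling with $\mathbb Ed_E(K_t,\widetilde K_t)\le cA/J$ for all $t$. At time $0$ the expected distance is at most $\varepsilon\le1/J$. ∎

**Corollary 3.1.** *Let Assumptions 2.1 and 2.2 hold.*

1. *If $G$ is a closed subset of an $m$-dimensional normed space and $o\in G$, then*
$$
\mathcal D\le\frac{c\,m}{\log(1/\varepsilon)}\,\sup_n\mathbb E\log\big(e+d(o,X_n)\big).
$$
2. *For general $G$, fix $P$ and $p_0$, and suppose that $P$ has a stationary distribution $\pi$ with $W(p_0,\pi)<\infty$. Then $\mathcal D\to0$ as $\varepsilon\to0$, uniformly over all perturbations of size $\varepsilon$.*

*Proof.* For integers $a,i\ge0$, the set $G\cap B(o,2^a)$ has a $2^{-i}$-net of at most $2^{(a+i+2)m}$ points. Let $\nu$ be the mixture of the uniform distributions on these nets with weights $2^{-(a+i+2)}$. On $B(o,2^a)$ we have $\iota_{2^{-i}}\le(m+1)(a+i+2)\log2$. Hence
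$$
\mathcal H_\infty(x)\le c\,m\log\big(e+d(o,x)\big), \tag{3.6}
$$
which proves the first claim.

For the second, take $\nu$ with full support. The functions $\mathcal H_J/J$ are $1$-Lipschitz, are bounded by $1$, and decrease to $0$ pointwise. Their integrals against $\pi$ and against each $p_n$ therefore tend to $0$. The convergence is uniform in $n$ because $W(p_n,\pi)\to0$. ∎

**Remark 3.1.** The supremum in the first claim is finite if $p_0$ and a stationary distribution have first moments. No regularity of $\widetilde P$ is required. For instance, on $\mathbb R^m$ the bound applies to the approximate Metropolis–Hastings algorithms of [14, Corollary 4.1], with the same $\gamma$ and $\kappa$.

Without a perturbation, we can pass through the scales one after another.

**Theorem 3.2.** *Let Assumption 2.1 hold, and let $\pi$ be stationary with $W(p_0,\pi)<\infty$. There is a coupling of $(X_n)$ with a stationary $P$-chain $(Y_n)$ such that, for all $N\ge1$,*
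$$
\sum_{n=0}^N\mathbb Ed_1(X_n,Y_n)\le c\big(1+\log(1+W(p_0,\pi))+\pi(\mathcal H_N)\big).
$$
*In particular, if $G$ is a closed subset of a finite-dimensional normed space and $\pi$ has a logarithmic moment, one can achieve $\sum_nd(X_n,Y_n)<\infty$ almost surely.*

*Proof.* After an endpoint coupling over at most $c(1+\log(1+W(p_0,\pi)))$ steps, we may assume $\mathbb Ed(X_0,Y_0)\le1$. Couple block $t=0,1,\dots$ optimally for $W_{0,w+t}$. Let $u_t=2^{w+t}\mathbb E\sqrt{d(X_{tb},Y_{tb})}$, and let $v_t$ be $\theta$ times the expected $d_E$-distance in block $t$. Then $u_0\le2^w$, and Proposition 3.1 gives
$$
v_t+\tfrac12u_{t+1}\le\tfrac14u_t+p_{tb}(e_{w+t})+\pi(e_{w+t}). \tag{3.7}
$$
We have $W(p_{tb},\pi)\le2^{-12t}$. For $j=w+t+i$, Lemma 3.1 yields
$$
|p_{tb}(\Delta_{i,j})-\pi(\Delta_{i,j})|\le\min\{j+w,\ c\,4^j2^{-12t}\}\le c(1+t+i)\,2^{i/2}2^{-5t/2},
$$
where we used $\min\{\alpha,\beta\}\le\alpha^{3/4}\beta^{1/4}$. Hence $\sum_t|p_{tb}(e_{w+t})-\pi(e_{w+t})|\le c$. Now sum (3.7) over $t<N$, and use (3.2) and $\mathcal H_{N+w}\le\mathcal H_N+w$. The last claim follows from (3.6). ∎

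### 3.3. Perturbation bound in high dimension

Corollary 3.1 is uninformative when $m\ge J$. We can do better by giving up on a small random set of blocks.

**Theorem 3.3.** *Let $G$ be a closed subset of an $m$-dimensional normed space, with diameter at most $1$. Under Assumptions 2.1 and 2.2,*
$$
\mathcal D\le c\,\frac{\log^2(2mJ)}J .
$$

*Proof.* **Parameters.** Put $N=\lceil2mJ\rceil$. We may assume that $J/\log^2N$ exceeds any prescribed constant depending on $C$ and $\rho$. In particular, $N$ is large.

Fix an integer $\ell=\ell(C,\rho)\ge2$ such that, for every $R\ge2$, the least $a$ with $C\rho^a\le R^{-3}$ satisfies $aC^a\le R^{\ell-2}$. Take $R=N^{30(\ell+1)}$ and the corresponding $a$. Let $T$ be the largest even integer with $R^{(\ell+2)T}\le1/\varepsilon$, and put
$$
j^*=(\ell+1)T,\qquad\lambda=N^{12/T},\qquad q=1-\lambda^{-\ell-1},\qquad\eta=R^{-1/2}.
$$
Then $T\ge4$, $aT\le cJ$, $j^*\le N$ and $q\le c\log^2N/J$.

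**Observations.** By Auerbach's lemma there are coordinates with $|x|_\infty\le\|x\|\le m|x|_\infty$. For each time $n$, draw an independent uniform shift in $[0,1]^m$. For $j\ge0$, let $[X_n]_j$ be the cell containing $X_n$ in the correspondingly shifted grid of mesh $R^{-j}$. These grids are nested. Two points at distance $r$ are separated at level $j$ with probability at most $mR^jr$.

Run the $P$-chain for $T$ blocks of length $a$, from any initial law. Let $K_t=([X_n]_1)_{ta<n\le(t+1)a}$. Erase each block independently with probability $q$. Let $O_t$ consist of $[X_{Ta}]_T$ and the unerased $K_s$ with $t\le s<T$. Define
$$
f_t(j)=I\big(O_t;X_{ta}\mid[X_{ta}]_j\big).
$$
All mutual informations are also conditioned on the shifts and the erasure pattern. Given these, $[X_n]_j$ takes at most $(2R^j)^m$ values. So $O_t$, and $(K_t,[X_{(t+1)a}]_j)$ for $j\le j^*$, take at most $e^{N^2}$ values.

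**One block.** Fix $t<T$. Abbreviate $X=X_{ta}$, $Z=X_{(t+1)a}$, $K=K_t$ and $O=O_{t+1}$, and write $X^j,Z^j$ for the cells. Then $f_t=qf^-+(1-q)f^+$, where
$$
f^-(j)=I(O;X\mid X^j),\qquad f^+(j)=I(K,O;X\mid X^j).
$$
Both functions are nonincreasing, and $f^-\le f^+\le N^2$. For $1\le j\le j^*$ we claim that
$$
I(Z^j;X\mid X^{j-1})\le\eta,\qquad I(K,Z^j;X\mid X^{j+\ell})\le\eta. \tag{3.8}
$$
For the first bound, let $X'$ be a conditionally independent copy of $X$ given $X^{j-1}$. Run the endpoint coupling from $(X,X')$, independently of the later shifts. The second endpoint $Z'$ is conditionally independent of $X$ given $X^{j-1}$. Its cell differs from $Z^j$ with probability at most $mR^j\cdot R^{-3}\cdot mR^{1-j}\le1/R$. Fano's inequality bounds the information by $(N^2+\log(eR))/R\le\eta$. For the second bound, condition on $X^{j+\ell}$ and use the stepwise coupling. The probability of any disagreement is at most $mR^j\cdot R^{\ell-2}\cdot mR^{-j-\ell}\le1/R$, and Fano's inequality applies again.

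Data processing and the chain rule give
$$
f_{t+1}(j)\ge I(O;X,K\mid Z^j,X^{j-1})=I(O;X\mid Z^j,X^{j-1})+I(O;K\mid Z^j,X).
$$
By (3.8), the two terms satisfy
$$
\begin{aligned}
I(O;X\mid Z^j,X^{j-1})&\ge I(O,Z^j;X\mid X^{j-1})-\eta\ \ge\ f^-(j-1)+I(Z^j;X\mid O,X^{j+\ell})-\eta,\\
I(O;K\mid Z^j,X)&\ge I(K;O,X\mid Z^j,X^{j+\ell})-\eta\ \ge\ I(K;X\mid O,Z^j,X^{j+\ell})-\eta .
\end{aligned}
$$
The two mutual informations on the far right add up to at least $I(K;X\mid O,X^{j+\ell})=(f^+-f^-)(j+\ell)$. Hence
$$
(f^+-f^-)(j+\ell)+f^-(j-1)\le f_{t+1}(j)+2\eta. \tag{3.9}
$$

**Iteration.** In particular, $f^+(j+\ell)\le f_{t+1}(j)+2\eta$. Since $f_T(T)=0$, backward induction gives $f^+(T+\ell(T-t))\le2\eta(T-t)$. Thus $f^-(j^*)\le2\eta T$.

Put $F_t=\sum_{j=1}^{j^*}\lambda^jf_t(j)$. Multiply (3.9) by $\lambda^{j-1}$ and sum over $j$. Since $f_t=f^-+\lambda^{-\ell-1}(f^+-f^-)$, we obtain
$$
F_t\le\lambda^{-1}F_{t+1}+\ell N^2+2(T+j^*)\eta\lambda^{j^*}.
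$$
The last term is at most $1$, because $\eta\lambda^{j^*}=N^{-3(\ell+1)}$. Also $F_T\le T\lambda^TN^2$. Therefore $F_0\le N^4$, and so $f_0(T/2)\le N^{-2}$.

**The coupling.** Call $(x,y)$ *close* if $d(x,y)\le R^{-T/2-1}$. For a close pair, take $X_0$ uniform on $\{x,y\}$. Except with probability $m/R$, the two points share their cell at level $T/2$. In that case Pinsker's inequality bounds the conditional information below by $v^2/2$, where $v$ is the failure probability of a maximal coupling of the laws of $O_0$ from $x$ and from $y$. So $\mathbb Ev\le m/R+\sqrt2/N\le2/N$.

Couple the observations maximally and complete the paths from their conditional laws. This gives $P$-chains from $x$ and $y$ with
$$
\max_{n\le Ta}\mathbb Ed(X_n,Y_n)\le q+\frac3N,\qquad\mathbb P\big(d(X_{Ta},Y_{Ta})>mR^{-T}\big)\le\frac2N. \tag{3.10}
$$
For a pair that is not close, use the endpoint coupling over $Ta$ steps. It satisfies the second inequality in (3.10), since $\tau(P^{Ta})\le R^{-3T}$.

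Finally, couple $X_0$ and $\widetilde X_0$ optimally and divide time into epochs of length $Ta$. In each epoch, start $Y$ at the current state of $\widetilde X$. Couple $X$ to $Y$ as above, couple $Y$ to $\widetilde X$ stepwise, and glue. By (2.3), the expected distance between $Y$ and $\widetilde X$ is at most $TaC^{Ta}\varepsilon\le R^{-3T}$ throughout the epoch. Since $(m+1)R^{-T}\le R^{-T/2-1}$, every epoch starts from a close pair with probability at least $1-3/N$. Thus $\mathbb Ed(X_n,\widetilde X_n)\le q+7/N$ for all $n$. ∎

## 4. Examples

Both examples move a bit from a fine scale to a coarse one, adding a fresh random key to it modulo $2$ along the way. Each key is visible for only one step. A marginal distribution therefore forgets the bit, while the trajectory retains it.

Throughout this section $\widetilde V=1$ and both chains start at the same point. Our lower bounds hold even for the time average
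$$
\underline{\mathcal D}=\inf\ \liminf_{N\to\infty}\frac1N\sum_{n<N}\mathbb Ed_1(X_n,\widetilde X_n)\le\mathcal D,
$$
which is a metric version of Ornstein's $\bar d$-distance.

### 4.1. Bits on a tree

**Theorem 4.1.** *Let $\lambda>1$, and let $r,\ell\ge1$ be integers. There are kernels $P,\widetilde P$ on a finite subset of $([0,1]^m,|\cdot|_\infty)$, with $m\le\ell4^{r+1}$, such that*
$$
\tau(P^n)\le\lambda^{2-n},\qquad\sup_xW(\delta_xP,\delta_x\widetilde P)\le\lambda^{-r\ell},\qquad\underline{\mathcal D}\ge\frac1{8\ell}.
$$

*Proof.* The height $h(v)$ of a word $v$ in the letters $U,D$ is the number of $U$'s minus the number of $D$'s. Call $v$ a *node* if it has length at most $2r\ell$, is constant on each successive block of $\ell$ letters (the last may be incomplete), and has no proper prefix of height $r\ell$. There are at most $\ell2^{2r+1}$ nodes.

A state consists of a bit $s_v$ for each node and a key bit $\xi_v$ for each node ending in $U$. Its coordinates in the cube are $\lambda^{h(v)-r\ell}s_v$ and $\xi_v$. In one step of $P$, the root bit $s'_\emptyset$ and all keys $\xi'$ are fresh fair bits, and
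$$
s'_{vD}=s_v,\qquad s'_{vU}=s_v\oplus\xi'_{vU}.
$$
The kernel $\widetilde P$ does the same but sets $s'_\emptyset=0$. This gives the second claim.

Let $d_s$ be the distance in the $s$-coordinates. If two copies of the $P$-chain use the same fresh bits, their new distance is at most $\lambda d_s$. Alternatively, they can use the same new root bit and the same bits $s'_{vU}$, since these are independent and fair from any state. This multiplies $d_s$ by at most $1/\lambda$. Using the second coupling $n-1$ times and then the first gives $\tau(P^n)\le\lambda^{2-n}$.

Now take any coupling of $(X_n)$ and $(\widetilde X_n)$. At each time $t\ge1$ the root bits differ with probability $1/2$. Suppose they do. Divide the next $2r\ell$ times into $2r$ blocks of length $\ell$, and call a block *bad* if the chains are at distance $1$ at some time in it. Read $D^\ell$ in bad blocks and $U^\ell$ in the others.

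The keys agree whenever we read $U$. Hence, as long as the word read so far is a node, the chains differ at that node. The height $r\ell$ cannot be reached, since this would happen in a good block and would give distance $1$ there. So more than $r/2$ blocks are bad. Thus
$$
\sum_{n=t+1}^{t+2r\ell}\mathbb Ed(X_n,\widetilde X_n)\ge r/4,
$$
and averaging over $t$ finishes the proof. ∎

**Corollary 4.1.** *Let $C=e^2$, $\rho=1/e$ and $m\ge\max\{J^2,4^6\}$. There are chains on a finite subset of $([0,1]^m,|\cdot|_\infty)$ that satisfy Assumptions 2.1 and 2.2 and have $\underline{\mathcal D}\ge c\min\{1,(\log m)/J\}$.*

*Proof.* Take $\lambda=e$, $r=\lfloor\frac12\log_4m\rfloor-2$ and $\ell=\lceil J/r\rceil\le2\sqrt m$. ∎

In this range Theorem 3.3 gives $\mathcal D\le c(\log m)^2/J$. We do not know which power of $\log m$ is correct.

**Corollary 4.2.** *For every $C>1$ there are a compact Polish space, a lower semi-continuous metric $d\le1$ and a kernel $P$ satisfying Assumption 2.1 with this $C$, such that the following hold.*

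1. *There are perturbations of arbitrarily small size with $\underline{\mathcal D}\ge1/8$.*
2. *There are two initial states such that every coupling of the $P$-chains started from them has $\liminf_N\frac1N\sum_{n<N}d(X_n,Y_n)\ge1/4$ almost surely.*

*Proof.* Take $\lambda=\sqrt C$ and $\ell=1$. Run the chains for all $r\ge1$ independently, with the product topology and the supremum metric. The contraction estimates above hold almost surely, so they pass to the product. Perturbing only the $r$th factor gives the first claim. For the second, take initial states that differ at every root. The argument above shows that, for every $r$, the distance equals $1$ at more than $r/2$ of the times $1,\dots,2r$. ∎

### 4.2. Roundoff on the unit interval

On the line, only boundedly many keys fit at each scale. We therefore use a small number of registers, which carry the bit through the decimal expansion on a random timetable.

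**Theorem 4.2.** *There is an absolute constant $c>0$ with the following property. For every $\varepsilon\in(0,1/e]$ there are kernels $P,\widetilde P$ on $[0,1]$, with the Euclidean metric, such that*
$$
\tau(P^n)\le10^{33-n},\qquad\sup_xW(\delta_xP,\delta_x\widetilde P)\le\varepsilon,\qquad\underline{\mathcal D}\ge\frac c{\log(1/\varepsilon)}.
$$
*A step of $\widetilde P$ is a step of $P$ followed by truncation to a fixed number of decimals.*

*Proof.* **States.** Fix $K\ge1$, and put $T_k=16^k$ and $M=K+1+2T_{K+1}$. A state consists of a clock $\omega\in\{0,1\}^{M-1}$, keys $\xi\in\{0,1\}^K$ and registers $s\in\{0,1\}^{K+1}$.

For $k\le K$, let $a_k(\omega)$ be the least $a\in\{0,\dots,T_k-1\}$ with
$$
(\omega_{a+1},\dots,\omega_{a+4k+2})=(1,0,\dots,0),
$$
and let $a_k(\omega)=T_k$ if there is none. It depends only on the first $2T_k$ entries of $\omega$. Set $a_{K+1}=T_{K+1}$. Register $k$ is placed at the decimal position
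$$
j_k(\omega)=k+32T_k-30a_k(\omega)\in[k+2T_k,\ k+2T_{k+1}].
$$
These ranges are disjoint, and $j_{K+1}=M$. Whether $j_k(\omega)=i$ is determined by the first $i$ entries of $\omega$. We identify the state with the number
$$
x=\sum_i\omega_i10^{-i}+2\sum_{k\le K}\xi_k10^{-(K+1-k)}+4\sum_{k\le K+1}s_k10^{-j_k(\omega)}.
$$
Its digits are at most $7$ and determine the state. If two states share exactly $n$ leading digits, then
$$
\tfrac29\,10^{-n-1}\le|x-y|\le\tfrac79\,10^{-n}. \tag{4.1}
$$

**Transitions.** Draw fresh fair bits $\zeta,\xi'_1,\dots,\xi'_K,s'_{K+1}$, and set $\omega'=(\zeta,\omega_1,\dots,\omega_{M-2})$. For $k\le K$, call the step a *$k$-transfer* if $a_{k+1}(\omega)=T_{k+1}$ and $a_k(\omega')=0$. The *parent* $p(k)$ is $k+1$ in a $k$-transfer and $k$ otherwise. Set
$$
s'_k=s_{p(k)}\oplus\xi'_k .
$$
This defines $P$. The kernel $\widetilde P$ also truncates to $M-1$ decimals, which sets $s'_{K+1}=0$. The one-step error is at most $4\cdot10^{-M}$.

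**Contraction.** We always have $a_k(\omega')\le a_k(\omega)+1$. In a $k$-transfer, $j_{k+1}(\omega)=j_k(\omega')+1$. So in every step
$$
j_{p(k)}(\omega)\le j_k(\omega')+30. \tag{4.2}
$$
Suppose two states share $n$ leading digits and use the same fresh bits. We claim that the new states share $n-30$ digits. The clock and key contributions to these digits agree, and the same registers occupy them. Consider such a register $k\le K$. If $a_k(\omega')\ne0$, its parent is $k$ in both copies. If $a_k(\omega')=0$, then $2T_{k+1}\le j_k(\omega')\le n$, so the copies agree on $a_{k+1}(\omega)$ and hence on the parent. By (4.2), the parent lies among the shared digits. This proves the claim.

Alternatively, the copies can use the same $\zeta$ and the same new registers $s'$, since $s'$ is uniform given the old state and $\zeta$. After $t$ such steps, the states share $n+t$ digits if the keys are disregarded. The next transition does not read the old keys. One further step with common fresh bits therefore gives $n+t-30$ shared digits. By (4.1), $\tau(P^{t+1})\le35\cdot10^{30-t}$, as required.

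To extend both kernels to $[0,1]$, first round $x$ randomly to its two neighbouring states, preserving the mean. Outside the convex hull of the states, use the nearest one. This rounding kernel $Q$ is stochastically monotone and has a $1$-Lipschitz mean, so $\tau(Q)\le1$. Since $(QP)^n=QP^n$, the estimates are preserved.

**Transfers are frequent.** Start both chains at $0$, and let $\zeta_u$ be the clock bit drawn at time $u$. Say that a *$k$-marker* occurs at $u$ if $\zeta_u=1$ and the preceding $4k+1$ bits are zero. This has probability $1/(4T_k)$. For fixed $k$, any two of these events are disjoint or independent.

Consider an interval of $3T_{k+1}$ positive times. The probability of a $(k+1)$-marker in its last two thirds is at most $1/2$. The number of $k$-markers in its last third has mean $4$ and variance at most $4$, so it vanishes with probability at most $1/4$. Hence an event of probability at least $1/4$, determined by the clock bits in the interval, guarantees a $k$-transfer there.

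Put $A_0=0$ and $A_k=A_{k-1}+15T_{k+1}(K+1-k)$. Then
$$
A_k\le c\,16^k(K+1-k). \tag{4.3}
$$
Fix $t>A_K+M$. Let $\mathcal G_t$ be the event that, for each $k\le K$, a $k$-transfer occurs in $(t-A_k,t-A_{k-1}]$. By independence on disjoint intervals,
$$
\mathbb P(\mathcal G_t^c)\le\sum_{i\ge1}(3/4)^{5i}\le1/3 .
$$

**Decoding.** Start from register $1$ at time $t$ and follow the parents backwards. Let $k(u)$ be the register visited at time $u$. On $\mathcal G_t$, induction on $k$ shows that register $k\le K$ is visited only at times greater than $t-A_k$. So register $K+1$ is reached at a time $\sigma\ge t-A_K$, and
$$
s_1(t)\oplus\bigoplus_{u=\sigma+1}^t\xi_{k(u)}(u)=s_{K+1}(\sigma). \tag{4.4}
$$
The route depends only on the clock bits drawn in $(t-A_K-M,t]$. For the $P$-chain, the right side of (4.4) is a fair bit given the clock. For the $\widetilde P$-chain it is $0$.

Under any coupling, therefore, the following holds with probability at least $1/3$: the chains disagree in one of these clock bits, in a key on the route, or in $s_1(t)$. Put $\beta_u=\mathbb E|X_u-\widetilde X_u|$. By (4.1), a disagreement within the first $i$ digits at time $u$ has probability at most $5\cdot10^i\beta_u$. The bits $\zeta_u$, $\xi_k(u)$ and $s_1(u)$ are determined by the first $1$, $K+1-k$ and $513$ digits, respectively. Hence
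$$
\frac1{15}\le10\sum_{t-A_K-M<u\le t}\beta_u+\sum_{k=1}^K10^{K+1-k}\sum_{t-A_k<u\le t}\beta_u+10^{513}\beta_t .
$$
By (4.3), the coefficients on the right sum to at most $c\,16^K\le cM$. Averaging over $t$ gives $\underline{\mathcal D}\ge c/M$. Finally, take the least $K$ with $4\cdot10^{-M}\le\varepsilon$. Then $M\le c\log(1/\varepsilon)$. ∎

**Remark 4.1.** The kernel in Theorem 4.2 depends on $\varepsilon$, but a single kernel does almost as badly. Concatenate the digit strings of independent copies with lengths $M_1,M_2,\dots$, and put $D_i=\sum_{j<i}M_j$. The digit-wise contraction argument and the extension to $[0,1]$ are unchanged. Setting the last digit of copy $i$ to zero is a perturbation of size $\varepsilon_i=4\cdot10^{-D_i-M_i}$, and the same proof gives $\underline{\mathcal D}\ge c\,10^{-D_i}/M_i$.

Given any function $g$ with $g(\varepsilon)\to0$ as $\varepsilon\to0$, we can let $M_i$ grow so fast that $\underline{\mathcal D}\ge g(\varepsilon_i)/\log(1/\varepsilon_i)$ for all $i$. In particular, this Wasserstein ergodic kernel on $[0,1]$ satisfies no pathwise Hölder bound. Consequently, no bi-Lipschitz equivalent metric makes it contract in one step.
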